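# Bounded Influence in the Hybrid Temporal Situation Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid temporal situation calculus describes continuous change by state evolution axioms, and supports regression when these axioms are stratified. We ask when a polynomial differential equation, stated once for all objects, can be replaced by one stratified theory that works for every finite network in a given class. For theories whose built-in real functions form an o-minimal structure, this is possible exactly when each quantity is influenced by boundedly many initial values. Otherwise, no auxiliary fluents, objects or actions help, and on some instance the error of the theory decays at best polynomially in the number of actions and objects. We then show that the criterion is decidable, over all finite networks, for unary fluents linked by pointers, with quantifier-free and equality-free contexts. Without contexts there is a sharp threshold: for $d$ fluents and pointer depth $r$, influence that travels farther than $(d-1)r$ travels arbitrarily far. Finally, allowing equality in contexts makes the criterion undecidable.

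## 1 Introduction

Batusov, De Giacomo, and Soutchanski (2018) extend the situation calculus of Reiter (2001) with fluents that vary in time within a situation. Each such fluent has a *state evolution axiom* (SEA) that gives its value at any instant. Their regression theorem requires the SEAs to be *stratified*, so that no fluent is defined in terms of itself. They embed each individual hybrid automaton into such a theory, and offer the formalism as a relational extension of hybrid automata.

In a relational domain, however, the physical law is usually known as a differential equation about an arbitrary object. For example, suppose each driver in a convoy adjusts to the speed of the car ahead:
$$\partial_t\,vel(x,t,s)=vel(ahead(x),t,s)-vel(x,t,s).\tag{1}$$
This axiom is circular, so it has to be solved before regression applies. For a convoy of a given length, that is an exercise. But an action theory should not have to be rewritten when a car is added. Is there one stratified theory for all convoys? For which laws is there one, and can we tell from the law?

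In this paper we answer these questions for polynomial laws. The answer depends on the real functions that a SEA may use. We allow any *o-minimal* collection. One such collection contains the exponential function together with the flows of all analytic differential equations on compact boxes.

Our first result is that a stratified theory exists exactly when the law has *bounded influence*, meaning that each trajectory depends on boundedly many initial values. In that case one natural action suffices and no auxiliary fluent is needed. In the other case, which includes (1), we prove a lower bound on the error of every such theory.

Bounded influence cannot be read off the dependency graph of the law, since terms may cancel. Our second result is that it is nevertheless decidable for laws with unary fluents, pointers, and contexts free of quantifiers and equality. The proof rests on a sharp bound on how far a bounded influence can reach when there are no contexts. The restriction on equality cannot be dropped.

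Section 2 gives the background. Section 3 proves the characterization, and Section 4 illustrates it. Section 5 gives the decision procedure. Section 6 discusses earlier work, Section 7 proves undecidability with equality, and Section 8 concludes.

## 2 Background

### 2.1 Temporal Basic Action Theories

A *temporal basic action theory* (temporal BAT) $\mathcal D$ is a basic action theory with time-stamped actions and, for each temporal fluent $f$, a SEA
$$f(\bar x,t,s)=y\leftrightarrow\psi_f(\bar x,t,y,s).$$
The formula $\psi_f$ is uniform in $s$ and defines a total function. At time $start(s)$ this function agrees with an atemporal fluent $f_{init}(\bar x,s)$, which has a successor state axiom. The theory is *stratified* if the relation "$g$ occurs in $\psi_f$" on temporal fluents is acyclic. By substitution, we may then assume that no $\psi_f$ mentions a temporal fluent. A *natural action* occurs as soon as it is possible.

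We consider models with the standard reals and finitely many objects. The *library* of $\mathcal D$ is a fixed expansion of the ordered real field, containing its built-in functions and relations. All other symbols in a SEA take only objects as arguments, apart from time and situation, although they may have real values. Quantifiers in a SEA range over objects and reals. The *state* of a situation consists of the values there of the static symbols, the atemporal fluents and $start$.

### 2.2 O-minimal Libraries

A library is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. Examples are the real field, its expansion $\mathbb R_{an}$ by analytic functions restricted to compact boxes, and $\mathbb R_{an}$ with the unrestricted exponential (van den Dries and Miller 1994). We use three facts about o-minimal libraries.

- **(O1)** In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded.
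- **(O2)** If $k<l$, the image of a definable subset of $\mathbb R^k$ under a definable map to $\mathbb R^l$ is nowhere dense.
- **(O3)** Add symbols for finite relations on $\mathbb R$. Each first-order formula is then equivalent, for all finite interpretations, to one built from library formulas and atoms of the new symbols by connectives and by quantifiers over the *active domain*, the set of reals occurring in the relations.

For (O1) and (O2), see van den Dries (1998). Fact (O3) is due to Benedikt and Libkin (2000). In this form it is Theorem 2 of Benedikt and Hrushovski (2023).

## 3 From Rate Axioms to State Evolution Axioms

Fix a finite *discrete vocabulary* of predicates and functions on objects, which may be static or atemporal fluents. A *network* is a finite structure for this vocabulary. A *rate axiom* has the form
$$\gamma(\bar x,s)\to\partial_t f(\bar x,t,s)=p\big(g_1(\bar\tau_1,t,s),\dots,g_b(\bar\tau_b,t,s)\big).$$
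Here the *context* $\gamma$ is a first-order formula over the discrete vocabulary, the $g_i$ are temporal fluents, the $\bar\tau_i$ are object terms in $\bar x$, and $p$ is a polynomial over $\mathbb Q$.

A *law* $E$ is a finite set of rate axioms in which the contexts for each fluent are mutually exclusive. Where no context holds, the rate is zero. In particular, real parameters such as masses are fluents of rate zero. We use the same bound $b$ for all axioms of $E$.

On a network, $E$ gives a polynomial system $z_v'=p_v(z)$ with one unknown for each *atom* $v=f(\bar o)$. We say that $v$ *reads* the atoms on the right-hand side of its rate axiom. Let $D=\sum_v p_v\,\partial/\partial X_v$. The solution with initial values $\xi$ is analytic and satisfies $z_v^{(k)}(0)=(D^kX_v)(\xi)$.

### 3.1 Influence and Order

Let $\mathrm{Inf}(v)$ be the set of atoms $u$ such that $X_u$ occurs in some $D^kX_v$. These are the atoms on whose initial values $z_v$ depends. The law has *bounded influence* on a class $\mathcal C$ of networks if $|\mathrm{Inf}(v)|$ is bounded over all atoms of all networks in $\mathcal C$.

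The *order* $\mathrm{ord}(v)$ is the least $m$ such that $X_v,DX_v,\dots,D^mX_v$ are algebraically dependent. Both notions also make sense on infinite structures, where the order may be $\infty$.

**Lemma 1.** *We have $\mathrm{ord}(v)\le|\mathrm{Inf}(v)|$. If $\mathrm{ord}(v)=m<\infty$, each atom of $\mathrm{Inf}(v)$ is reached from $v$ in fewer than $m$ reading steps. Hence influence is bounded on $\mathcal C$ iff order is.*

*Proof.* The first claim holds because any $n+1$ polynomials in $n$ variables are dependent.

Let $K_0=\mathbb R(X_v,\dots,D^{m-1}X_v)$, and let $K_1$ be the field of rational functions that are algebraic over $K_0$. Then $DK_0\subseteq K_1$. If $\alpha\in K_1$ has minimal polynomial $P$, then $D\alpha=-P^D(\alpha)/P'(\alpha)\in K_1$, where $P^D$ results from applying $D$ to the coefficients. So all $D^kX_v$ lie in $K_1$.

The generators of $K_0$ involve only atoms reached in fewer than $m$ steps, and a polynomial involving another variable is transcendental over $K_0$. This proves the second claim, and gives $|\mathrm{Inf}(v)|\le1+b+\dots+b^{m-1}$. ∎

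### 3.2 Deriving State Evolution Axioms

A *run* of $\mathcal D$ on $[0,T]$ is a model with $start(S_0)=0$, together with an executable finite sequence of actions with times in $[0,T]$. The *trace* of $f(\bar o)$ is the function $t\mapsto f(\bar o,t,s_t)$, where $s_t$ results from the actions with time at most $t$.

We say that $\mathcal D$ *captures* $E$ on $\mathcal C$ if, for each network in $\mathcal C$ and each solution $z$ on an interval $[0,T]$, some run has trace $z_v$ for every atom $v$ of the network. This notion is deliberately generous. The run may use extra objects, fluents and actions, and its initial state may contain any precomputed information.

We say that $\mathcal D$ captures $E$ *directly* if, in addition:

- its only fluents are those of $E$ and their *init*-counterparts;
- its only action is a natural action $tick$;
- the run starts from the given network and the values $z(0)$, and consists of all ticks up to time $T$.

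**Theorem 1.** *For a law $E$ and a class $\mathcal C$ of networks, the following are equivalent.*

*(a) $E$ has bounded influence on $\mathcal C$.*

*(b) Some stratified temporal BAT over $\mathbb R_{an}$ captures $E$ directly on $\mathcal C$.*

*(c) Some stratified temporal BAT over some o-minimal library captures $E$ on $\mathcal C$.*

*Proof.* Clearly (b) implies (c), and (c) implies (a) by Theorem 2 below. Assume (a), and let $m$ bound the orders.

For an atom $v$, let $S$ be the set of atoms reached from $v$ in fewer than $m$ steps. The *truncated system* has the unknowns in $S$, with all other variables set to zero in their rates. Let $D_S$ be its derivation. If both $q$ and $Dq$ involve only variables in $S$, then $D_Sq=Dq$. By Lemma 1 and induction,
$$D_S^kX_v=D^kX_v\quad\text{for all }k.\tag{2}$$

The arguments of the atoms in $S$ are given by terms in the arguments $\bar x$ of $v$. Up to renaming, the truncated system is determined by which contexts hold at these terms and which of the terms are equal. So there are finitely many truncated systems, selected by exclusive and exhaustive formulas $\chi(\bar x,s)$.

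Next we rescale to a compact box. Let $\nu\ge1$ bound the degrees in $E$. Let $\rho=\rho(s)$ be $1$ plus the maximum of all $|f_{init}(\bar o,s)|$, which is first-order definable. The substitution $z(t)=\rho\,\eta(\rho^{\nu-1}t)$ gives
$$\eta_u'=\rho^{-\nu}p_u(\rho\eta).$$
The right-hand side is a polynomial in $\eta$ and $\lambda=1/\rho$. For $\|\eta\|_\infty\le2$ and $0\le\lambda\le1$, it is bounded by an integer $C\ge1$ depending only on $E$, in both the full and the truncated systems. Hence all solutions with $\|\eta(0)\|_\infty\le1$ exist on $[0,h]$, where $h=1/C$.

Let $H_\chi(\eta(0),\lambda,\tau)$ be the $v$-component of the solution of the rescaled truncated system. It is analytic near $[-1,1]^S\times[0,1]\times[0,h]$, so its restriction to this box is definable in $\mathbb R_{an}$. Let $\xi_\chi$ list the *init*-values of the atoms in $S$, and let $\langle\cdot\rangle$ clamp a number to $[0,h]$. Take the axioms
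$$f(\bar x,t,s)=y\leftrightarrow\bigvee_\chi\Big[\chi(\bar x,s)\land y=\rho\,H_\chi\big(\xi_\chi/\rho,\ 1/\rho,\ \langle\rho^{\nu-1}(t-start(s))\rangle\big)\Big],$$
$$Poss(tick(t),s)\leftrightarrow t=start(s)+h\rho^{1-\nu},$$
$$f_{init}(\bar x,do(a,s))=f(\bar x,time(a),s),$$
and let $tick$ leave the discrete fluents unchanged. (On infinite domains, where $\rho$ may not exist, let $f$ default to $f_{init}$.) These SEAs are stratified and total, and they agree with $f_{init}$ at $start(s)$.

Until the next tick, the SEA and the true solution are analytic in $t$. By (2) they have the same Taylor series, so they coincide. A solution on $[0,T]$ is bounded, so the gaps between ticks are bounded below, and finitely many ticks suffice. ∎

These SEAs are correct from every state whose network is in $\mathcal C$. They therefore remain usable after domain actions that reset quantities or rewire the network within $\mathcal C$.

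### 3.3 The Cost of Unbounded Influence

**Theorem 2.** *Let $E$ have unbounded influence on $\mathcal C$, and let $\mathcal D$ be a stratified temporal BAT over an o-minimal library. There are a network in $\mathcal C$, an atom $v$, a solution $z$ on some $[0,T]$ with rational initial values, and constants $c,\mu>0$, such that every trace $g$ of every run on $[0,T]$ with $N$ actions and $n$ objects satisfies*
$$\sup_{[0,T]}|g-z_v|\ \ge\ c\,\big((N+1)\,n\big)^{-\mu}.$$

We first show that all traces of $\mathcal D$ are assembled from one finite-dimensional family of curves.

**Lemma 2.** *For $\mathcal D$ as in Theorem 2, there are a library-definable function $F:\mathbb R^k\times\mathbb R\to\mathbb R$ and a polynomial $P$ with the following property. In any situation $s$ of a model with $n$ objects, and for any atom $f(\bar o)$, at most $P(n)$ points cut $\mathbb R$ into open intervals on each of which $f(\bar o,\cdot,s)$ equals $F(u,\cdot)$ for some $u$.*

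*Proof.* Identify the objects with $1,\dots,n$. Represent the state and $\bar o$ by finite relations on $\mathbb R$. The active domain has size polynomial in $n$, and $\psi_f$ becomes a fixed formula in $t,y$.

Apply (O3), and rewrite relation atoms containing $t$ or $y$ using equalities with active-domain variables. We obtain finitely many library formulas $\alpha_i$ such that, in each state, $\psi_f$ is a Boolean combination of the formulas $\alpha_i(\bar a,t,y)$ with $\bar a$ in the active domain. One list of $\alpha_i$ serves all fluents.

For fixed $t$, this combination defines a single point $y$. That point is a boundary point of some set $\alpha_i(\bar a,t,\mathbb R)$, since otherwise the combination would hold near $y$. For $u=(i,j,\bar a)$, let $F(u,t)$ be the $j$-th boundary point of this set, and let $F$ be $0$ where this is undefined. By (O1) the index $j$ is bounded, so $F$ is definable. Thus there is a set $U$ of polynomially many parameters such that each $t$ has some $u\in U$ with $f(\bar o,t,s)=F(u,t)$.

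By (O1) again, each set $\{t:\alpha_i(\bar a,t,F(u,t))\}$ has boundedly many boundary points. Cut $\mathbb R$ at all of them, for all $i$, all active $\bar a$ and all $u\in U$. On each resulting interval, the truth value of $\psi_f$ at $(t,F(u,t))$ is constant for each $u\in U$. So a parameter that works at one point works on the whole interval. ∎

*Proof of Theorem 2.* Take $F,k,P$ from Lemma 2 and put $m=k+2$. For a function $g$ and $h>0$, let $\Delta_hg(t)\in\mathbb R^{m+1}$ have the coordinates
$$h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji g(t+ih),\qquad 0\le j\le m.$$
Let $J\subseteq\mathbb R^{k+3}$ be the set of all vectors $\Delta_hF(u,\cdot)(t)$. It is parametrized by the $k+2$ reals $u,t,h$, so it is nowhere dense by (O2).

By Lemma 1, some network in $\mathcal C$ has an atom $v$ with $\mathrm{ord}(v)>m$. The map $\xi\mapsto(D^jX_v(\xi))_{j\le m}$ has algebraically independent components. Its Jacobian therefore has rank $m+1$ somewhere, and its image has interior. So the open set of those $\xi$ that are mapped outside the closure of $J$ is nonempty.

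Choose a rational $\xi$ in this set, and let $2\delta>0$ be the distance of its image from $J$ in the maximum norm. Choose $T\le1$ so that the solution $z$ from $\xi$ exists on $[0,T]$ and satisfies $|z_v^{(j)}(\theta)-z_v^{(j)}(0)|\le\delta$ there for all $j\le m$.

Let $g$ be a trace with error $\varepsilon$. By Lemma 2, $g$ equals some $F(u,\cdot)$ on an open subinterval of $[0,T]$ of length
$$\ell\ge\frac{T}{(N+1)(P(n)+1)}.$$
Put $h=\ell/(m+1)$, and choose $t$ with $[t,t+mh]$ inside this interval. Then $\Delta_hg(t)\in J$.

By the mean value theorem for finite differences, the $j$-th coordinate of $\Delta_hz_v(t)$ is $z_v^{(j)}(\theta_j)$ for some $\theta_j\in[0,T]$. So $\Delta_hz_v(t)$ is at distance at least $\delta$ from $J$. Hence
$$\delta\le\|\Delta_hg(t)-\Delta_hz_v(t)\|_\infty\le(2/h)^m\varepsilon,$$
which gives the bound. ∎

The exponent $\mu$ has to depend on $\mathcal D$. For any law and any $m$, the Taylor polynomial of degree $m$ gives a stratified SEA over the real field. With $N$ equally spaced actions, its error on a fixed instance is $O(N^{-m})$, by the convergence theorem for one-step methods (Hairer, Nørsett, and Wanner 1993).

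## 4 An Example

Consider law (1) on a convoy $x_0,\dots,x_n$, where $ahead(x_j)=x_{j+1}$ and the leader $x_n$ is at rest and points to itself. With initial speeds $\xi_j$, the rear car has speed
$$e^{-t}\sum_{j<n}\xi_j\,t^j/j!.$$
Each convoy thus has a SEA over the real exponential field. But influence is unbounded. By Theorem 1, no stratified theory over an o-minimal library serves all convoys, even though this law is linear and the only cycles in these networks are loops.

Contexts can change the answer. Suppose (1) applies only when $Follows(x,s)\land\neg Follows(ahead(x),s)$. The car ahead then has constant speed, so in this context
$$vel(x,t,s)=w+(vel_{init}(x,s)-w)\,e^{-(t-start(s))},\qquad w=vel_{init}(ahead(x),s).$$

Cancellation can change it too. Let each object carry an oscillator whose frequency is set by the next object. Omitting $t$ and $s$, the law is
$$\partial_tf(x)=-g(x)\,e(next(x)),\qquad\partial_tg(x)=f(x)\,e(next(x)),$$
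where $e$ abbreviates $f^2+g^2$. Chains of reading steps are as long as in the convoy. Yet $e$ is conserved at every object, so $(f(x),g(x))$ rotates at the constant speed $e(next(x))$. Influence stops after one pointer, and Theorem 1 provides a stratified theory. Here some action like $tick$ is needed, since the sine function on a half-line is not definable in an o-minimal library.

## 5 Deciding Bounded Influence

A *pointer law* is a law with unary temporal fluents $f_1,\dots,f_d$, whose discrete vocabulary consists of unary predicates and a nonempty set $\Sigma$ of unary functions, called *pointers*. Its contexts contain neither quantifiers nor equality. Its *depth* $r\ge1$ bounds the nesting of pointers. It is *unconditional* if all its contexts are $true$. From now on, $\mathcal C$ is the class of all networks.

A *colour* is a truth assignment to the unary predicates. A *tree* is a colouring $c$ of $\Sigma^*$, viewed as a structure in which $\sigma\in\Sigma$ sends $w$ to $w\sigma$. We write $X_{i,w}$ for the variable of $f_i(w)$, and $c^\sigma$ for the subtree at $\sigma$. The *root atoms* are the $f_i(\epsilon)$. In a network, $w(o)$ is the object reached from $o$ by following the word $w$. The *unfolding* $\hat o$ is the tree that gives $w$ the colour of $w(o)$.

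**Lemma 3.** *A pointer law has bounded influence iff the orders of the root atoms are bounded over all trees.*

*Proof.* The same contexts hold at $w$ in $\hat o$ as at $w(o)$ in the network. So the substitution $X_{i,w}\mapsto X_{i,w(o)}$ commutes with the derivations, and the order of $f_i(o)$ is at most that of $f_i(\epsilon)$ in $\hat o$.

Conversely, cut a tree at depth $mr$ and let the leaves point to themselves. In this finite network, the first $m$ derivatives of the root variables are the same as in the tree. Now apply Lemma 1. ∎

For an unconditional law the colours do not matter, so there is a single derivation $D$ to consider.

**Theorem 3.** *Let $E$ be an unconditional pointer law with $d$ fluents and depth $r$, and let $R=(d-1)r$. The following are equivalent.*

*(a) $E$ has bounded influence.*

*(b) No $D^kX_{i,\epsilon}$ contains a variable $X_{j,w}$ with $|w|>R$.*

*(c) No $D^kX_{i,\epsilon}$ with $k\le dR+1$ contains such a variable.*

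*Proof.* See the Appendix. ∎

The bound $R$ does not depend on the degrees of the polynomials or on the number of pointers. It is attained by the law $\partial_tf_i(x)=f_{i+1}(next^r(x))$ for $i<d$, with $f_d$ constant. For $d=1$, the theorem says that every real coupling between objects leads to unbounded influence.

With contexts the bound fails, since colours can count steps before cutting the influence off. We reduce to the unconditional case by showing that unbounded influence always shows up in a tree with a finite description.

**Lemma 4.** *If a pointer law has unbounded influence, then some unfolding of some finite network has a root atom of infinite order.*

*Proof.* Let $W$ and $B$ be the sets of words of length $<r$ and $\le r$, respectively. Let $A$ be the ring of differential polynomials over $\mathbb Q$ in unknowns $Y_{i,w}$ with $w\in W$. By the Ritt–Raudenbush theorem, every ascending chain of radical differential ideals of $A$ stabilizes (Kaplansky 1957).

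For a tree $c$ and $n\ge0$, define a differential ring $P_n(c)$ as follows. Each $X_{i,w}$ with $|w|<n$ is an ordinary polynomial variable whose derivative is its rate in $c$. Each $X_{i,w}$ with $|w|\ge n$ is a free differential indeterminate. Let $\mathfrak p_n(c)$ be the kernel of the differential homomorphism $A\to P_n(c)$ that sends $Y_{i,w}$ to $X_{i,w}$. It is a prime differential ideal, and $\mathfrak p_0(c)=0$.

Imposing further rates maps $P_n(c)$ to $P_{n+1}(c)$, and to the polynomial ring of the whole tree. So $\mathfrak p_n(c)\subseteq\mathfrak p_{n+1}(c)$, and each element of $\mathfrak p_n(c)$ is a relation that holds in the tree.

These ideals obey a recurrence. As a ring,
$$P_{n+1}(c)=\mathbb Q[X_{1,\epsilon},\dots,X_{d,\epsilon}]\otimes\bigotimes_\sigma P_n(c^\sigma).$$
The root rates are determined by $c|_B$, and involve only the root and the words $\sigma w$ with $w\in W$. Tensor products over $\mathbb Q$ preserve injections, so the image of $A$ lies in the differential subring
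$$\mathbb Q[X_{1,\epsilon},\dots,X_{d,\epsilon}]\otimes\bigotimes_\sigma A/\mathfrak p_n(c^\sigma).$$
Therefore
$$\mathfrak p_{n+1}(c)=\Phi_{c|_B}\big((\mathfrak p_n(c^\sigma))_\sigma\big),\tag{3}$$
where $\Phi_{c|_B}$ takes the kernel of the map from $A$ to this subring. Larger ideals give a quotient of the subring, so $\Phi_{c|_B}$ is monotone. By (3), there are finitely many ideals $\mathfrak p_n(c)$ for each $n$.

For a colouring $\beta$ of $W$, let $I_n^\beta$ be the intersection of all $\mathfrak p_n(c)$ with $c|_W=\beta$. These radical differential ideals increase with $n$. Fix $n$ with $I_n^\beta=I_{n+1}^\beta$ for all $\beta$.

Define a finite network whose objects are the pairs $(c|_W,\mathfrak p_n(c))$. Give $o=(\beta,\mathfrak p)$ the colour $\beta(\epsilon)$. The prime $\mathfrak p$ contains the finite intersection $I_{n+1}^\beta$, so it contains one of its terms. Choose a tree $c_o$ with $c_o|_W=\beta$ and $\mathfrak p_{n+1}(c_o)\subseteq\mathfrak p$, and set
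$$\sigma(o)=\big(c_o^\sigma|_W,\ \mathfrak p_n(c_o^\sigma)\big).$$

By induction on word length, $\hat o$ and $c_o$ agree on $B$ for all $o$. By induction on $j$, we also have $\mathfrak p_j(\hat o)\subseteq\mathfrak p$ for all $o=(\beta,\mathfrak p)$. The case $j=0$ is trivial, and (3) with monotonicity gives
$$\mathfrak p_{j+1}(\hat o)\subseteq\Phi_{c_o|_B}\big((\mathfrak p_n(c_o^\sigma))_\sigma\big)=\mathfrak p_{n+1}(c_o)\subseteq\mathfrak p.$$

Suppose that all root atoms of all $\hat o$ have finite order. By Lemma 1, there is $j$ such that their derivatives involve only words shorter than $j$. These derivatives are then the same in $P_j(\hat o)$. So for each $i$, the ideal $\mathfrak p_j(\hat o)$, and hence $\mathfrak p$, contains a nonzero differential polynomial in $Y_{i,\epsilon}$ alone.

Choose one such polynomial for each $i$ and $o$, and let $m$ bound their orders. Every tree $c$ gives an object $(c|_W,\mathfrak p_n(c))$, so all its root atoms have order at most $m$. By Lemma 3, influence is bounded, a contradiction. ∎

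**Theorem 4.** *It is decidable whether a pointer law has bounded influence, and hence whether some stratified temporal BAT over an o-minimal library captures it on all networks.*

*Proof.* Run two searches in parallel.

The first looks for $m$ such that all root atoms of all trees have order at most $m$. For given $m$, only the colours up to depth $mr$ matter, and algebraic dependence is tested by the rank of the Jacobian. By Lemma 3, this search succeeds iff influence is bounded.

The second goes through the finite networks $\mathfrak G$. It forms an unconditional law $E_{\mathfrak G}$ with a fluent $f_{i,o}$ for each $i$ and each object $o$ of $\mathfrak G$. The rate of $f_{i,o}(x)$ is the right-hand side that the contexts select for $f_i$ at $o$, with each $f_j(w(x))$ replaced by $f_{j,w(o)}(w(x))$.

The injective renaming $X_{j,w}\mapsto X_{(j,w(o)),w}$ carries the derivation of $\hat o$ to that of $E_{\mathfrak G}$. So $E_{\mathfrak G}$ has unbounded influence iff some unfolding of $\mathfrak G$ has a root atom of infinite order. Theorem 3(c) decides this. By Lemmas 3 and 4, the second search finds such a network iff $E$ has unbounded influence. ∎

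In the positive case the procedure returns $m$, from which the theory of Theorem 1 can be written down.

## 6 Comparison with Previous Approaches

Batusov, De Giacomo, and Soutchanski (2018) capture a hybrid automaton by taking its flows as given functions, and Batusov and Soutchanski (2019) apply the formalism to PDDL+. We know of no earlier study of when one stratified theory can serve a whole family of networks. Our lower bound does not affect translations made one instance at a time.

Rate axioms are essentially the quantified differential equations of Platzer (2012), with contexts added. Batusov et al. remark that his logic has no evident encoding of action theories. Theorem 2 gives a separation in the other direction, for stratified theories over o-minimal libraries.

Our results follow a pattern known from Datalog. There, a program is first-order definable iff it is bounded (Ajtai and Gurevich 1994), and boundedness is decidable for monadic programs (Cosmadakis et al. 1988). Datalog is monotone, whereas influence can cancel, so the methods here are algebraic.

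Several of our tools are borrowed. Lemma 2 is an application of the collapse theorem of Benedikt and Libkin (2000). Counting parameters to limit approximation is classical (Warren 1968; Yomdin 2005). Gérard and Levelt (1973) proved that saturating a lattice under a regular singular connection of rank $d$ takes at most $d-1$ steps. Step III of the Appendix is their argument, carried out over a noncommutative valuation ring. What is added is the reduction of nonlinear laws on networks to that setting. Malcev–Neumann series were used for a decision problem about automata by Harju and Karhumäki (1991).

The closest work in differential algebra is that of Li et al. (2021), who give effective elimination for differential-difference equations with one shift. They also use Noetherianity to obtain periodic witnesses, and Lemma 4 is in that spirit. Their consequences may contain shifts of the retained unknowns, while finite order requires a consequence without shifts. We also allow several noncommuting shifts, a setting in which even the consistency of general difference equations is undecidable (Pogudin, Scanlon, and Wibmer 2020).

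## 7 Modeling Turing Machines

Equality lets a context test whether two pointer paths meet. This is enough to destroy decidability.

**Theorem 5.** *Bounded influence on all networks is undecidable for laws consisting of a single axiom $\gamma(x,s)\to\partial_tf(x,t,s)=f(next(x),t,s)$, where $\gamma$ is a quantifier-free formula over unary predicates, pointers and equality.*

*Proof.* Hooper (1966) showed that it is undecidable whether a Turing machine halts from every configuration, where the tape may have arbitrary infinite contents.

Given a machine, use pointers $next$, $left$, $right$ and $tail$, and let each colour encode a state and a tape symbol. An object $x$ denotes the following configuration. Its state is that of $x$. From the head rightwards, the tape holds the symbols of $right(x),tail(right(x)),\dots$. To the left of the head, it holds those of $left(x),tail(left(x)),\dots$.

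Write $x'$ for $next(x)$. Let $\gamma$ say that the machine has a move at $x$, that $x'$ has the new state, and that the following holds, where $e$ is the symbol written.

- For a right move, $right(x')=tail(right(x))$ and $tail(left(x'))=left(x)$, and $left(x')$ has symbol $e$.
- For a left move, $left(x')=tail(left(x))$ and $tail(tail(right(x')))=tail(right(x))$. Moreover, $right(x')$ has the symbol of $left(x)$, and $tail(right(x'))$ has symbol $e$.

If $\gamma$ holds at $x$, then $x'$ denotes the successor configuration. The set $\mathrm{Inf}(f(x))$ consists of $f(x),f(next(x)),\dots$, up to the first object where $\gamma$ fails.

If the machine always halts, compactness of the space of configurations bounds the length of its computations, so influence is bounded. Otherwise, take any $n$ steps of an infinite computation. They inspect finitely many cells. We can therefore lay them out in a finite network, ending the two tape lists with loops and using fresh objects at each step. This gives an influence set with more than $n$ atoms. ∎

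## 8 Conclusion

Over o-minimal libraries, stratified temporal BATs capture exactly the polynomial laws of bounded influence. For pointer laws this property is decidable, and the theory can be constructed whenever it exists. For other laws, such as the convoy, a modeller who keeps stratification and an o-minimal library must restrict the networks or accept approximation.

Three questions remain. Our proof of Theorem 4 gives no complexity bound, because of its use of the Ritt–Raudenbush theorem. We do not know whether decidability extends to binary temporal fluents. Finally, rates that sum over unboundedly many neighbours lie outside our definition of a law.

## Appendix: Proof of Theorem 3

### Preliminaries

Let $G$ be the free group on $\Sigma$, and let $\deg:G\to\mathbb Z$ be the homomorphism sending each pointer to $1$. Free groups have total orders that are invariant under multiplication on both sides. Order $G$ first by decreasing degree, and break ties by such an order. The result is again invariant on both sides.

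Let $K$ be the field of rational functions over $\mathbb Q$ in variables $X_{i,g}$ with $g\in G$. The group acts on $K$ by $g\cdot X_{i,h}=X_{i,gh}$. Let $p_i$ be the rate of the root atom $f_i(\epsilon)$, and set $DX_{i,g}=g\cdot p_i$. This extends the derivation of the tree to $K$, and it commutes with the action.

Let $\Lambda$ be the ring of formal sums $\sum_gc_g\,g$ with $c_g\in K$ and well-ordered support, multiplied by the rule
$$(c\,g)(c'g')=c\,(g\cdot c')\,gg'.$$
By the Malcev–Neumann theorem, $\Lambda$ is a division ring (Lam 2001, §14).

For $\lambda\ne0$, let $\deg\lambda$ be the largest degree in its support, and put $\deg0=-\infty$. This degree is attained at the least element of the support. Least elements multiply, so
$$\deg(\lambda\lambda')=\deg\lambda+\deg\lambda',\qquad\deg(\lambda+\lambda')\le\max(\deg\lambda,\deg\lambda').$$

Let $O=\{\lambda:\deg\lambda\le0\}$, and let $\pi=\sigma^{-1}$ for some pointer $\sigma$. Elements of degree $0$ are units of $O$, and $\pi O=O\pi$ consists of all other elements of $O$. So $O/\pi O$ is a division ring. Each left ideal of $O$ is generated by any of its elements of largest degree. Consequently, each submodule of a free left $O$-module of rank $d$ has at most $d$ generators.

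Apply $D$ to $\Lambda$ coefficientwise. Since $D$ commutes with the action, this is a derivation. It does not increase degrees, and $D\pi=0$.

### Derivation

**I. Linearization.** View $\Lambda^d$ as a left module of rows, with basis $e_1,\dots,e_d$. The degree of a row is the largest degree of its entries. For a polynomial $q$, put
$$\omega(q)=\sum_{i,g}\frac{\partial q}{\partial X_{i,g}}\;g\,e_i.$$
Then $\omega(g\cdot q)=g\,\omega(q)$. Let $P$ be the matrix with rows $\omega(p_i)$, and define $\nabla y=Dy+yP$. This operator raises degrees by at most $r$, and
$$\nabla(\lambda y)=(D\lambda)y+\lambda\nabla y.\tag{4}$$
Applying $\omega$ to $Dq=\sum_{i,g}(\partial q/\partial X_{i,g})(g\cdot p_i)$ gives, by the product rule,
$$\omega(Dq)=D\omega(q)+\sum_{i,g}\frac{\partial q}{\partial X_{i,g}}\;g\,\omega(p_i)=\nabla\omega(q).$$
So $\nabla^ke_i=\omega(D^kX_{i,\epsilon})$. Its degree is the largest $|w|$ such that some $X_{j,w}$ occurs in $D^kX_{i,\epsilon}$. By Lemmas 1 and 3, condition (a) holds iff these degrees are bounded. In particular, (b) implies (a). Trivially, (b) implies (c).

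**II. A chain of modules.** Let $L_k$ be the left $O$-module generated by all $\nabla^je_i$ with $j\le k$, and let $M=\bigcup_kL_k$. By (4), $\nabla L_k\subseteq L_{k+1}$. So $M$ is the least $\nabla$-stable submodule containing $L_0$. Let $B_j$ be the module of rows of degree at most $j$. It is free of rank $d$. We have $L_0=B_0$ and $L_k\subseteq B_{kr}$.

**III. (a) implies (b).** By (a), the degrees in $M$ have a maximum $\mu\ge0$. Since $M\subseteq B_\mu$, the space $M/\pi M$ has dimension at most $d$ over $O/\pi O$. The submodule $\pi M$ is $\nabla$-stable by (4). It is proper, because its degrees are at most $\mu-1$. Hence it does not contain $L_0$.

Put $N_k=L_k+\pi M$. If $N_k=N_{k+1}$, then $N_k$ is $\nabla$-stable and so equals $M$. The dimension of $N_k/\pi M$ is therefore at least $1$ for $k=0$, and it increases strictly until $N_k=M$. Thus
$$M=L_{d-1}+\pi M.$$
Taking degrees gives $\mu\le\max(R,\mu-1)$, so $\mu\le R$.

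**IV. (c) implies (b).** By (c),
$$B_0=L_0\subseteq L_1\subseteq\dots\subseteq L_{dR+1}\subseteq B_R.$$
Each quotient $B_{j+1}/B_j$ has dimension $d$ over $O/\pi O$, so $B_R/B_0$ has length $dR$. Hence $L_k=L_{k+1}$ for some $k\le dR$. This $L_k$ is $\nabla$-stable, so $M=L_k\subseteq B_R$, which is (b). ∎
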